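\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KL}{\mathbb{D}_{\mathrm{KL}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}

\title{Stein Self-Correcting Dynamics:\\ Past Samples Remove Both Bias and Monte Carlo Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Stein repulsion from past samples can by itself turn a biased chain into a consistent and statistically optimal sampler. After each step of a base chain, we transport the sample for a random time along the Stein variational gradient of the whole past. The method uses one noisy gradient per sample, and has no Metropolis test, importance weights or decreasing step sizes. For smooth dissipative targets on $\R^d$, convex or not, its plain averages converge at rate $n^{-1/2}$ for every step size and every repulsion strength. The base chain may even have the wrong target. Moreover, along a set of times of density one, the bias and the Monte Carlo fluctuation are both $o(n^{-1/2})$. What remains is an explicit average of the gradient noise. Its limit law does not depend on the base chain, and its variance equals the Cram\'er--Rao bound for samplers, at every noise level, when the metric is matched to the noise. On the torus, a variant satisfies the limit theorem at all times and has a remainder of the optimal order $1/n$ on average.
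\end{abstract}

\section{Introduction}

Suppose that expectations under $\rho^*\propto e^{-V}$ are to be computed from $n$ noisy evaluations of $\nabla V$. The average along a stochastic gradient Markov chain suffers from three errors. The chain has the wrong stationary distribution, it fluctuates around that distribution, and the noisy gradients carry only limited information about $V$. Only the last error is forced by the problem.

Most work addresses the first error. Stochastic gradient Langevin dynamics (SGLD) \citep{welling} is biased at a fixed step size, and optimally decreasing steps give the rate $n^{-1/3}$ \citep{teh}. Noise-corrected integrators reduce the bias to second order in the step size \citep{ye26}. The rate $n^{-1/2}$ can be recovered by multilevel estimators under contractivity assumptions \citep{giles}, or by piecewise deterministic processes when almost sure bounds on the gradient estimates are known \citep{bierkens}. These methods keep the second error.

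Self-repulsion addresses the second error. \citet{ye20} asked for a single-chain form of Stein variational gradient descent (SVGD) \citep{liu16}, and proposed to repel a Langevin chain from its past with the Stein variational gradient. They observed large gains in effective sample size. Their theory shows that the repulsion does no harm in the limit of infinite memory and vanishing step size, for exact gradients and strongly convex $V$. Variance reduction has since been proved for other self-repellent samplers \citep{doshi,hu,ding26}, all built on a base kernel that is already exact.

In this work we show that one repulsive force removes both errors, and that the base chain need not be even approximately correct. For a smooth test function $f$, let $u$ solve the Poisson equation $\Delta u-\nabla V\cdot\nabla u=f-\rho^*(f)$, and let $\varepsilon_k$ be the noise in the gradient at the sample $\theta_k$. In its simplest form, our dynamics satisfies
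\begin{equation}\label{eq:intro}
\frac1n\sum_{k=1}^n f(\theta_k)-\rho^*(f)=\frac1n\sum_{k=1}^n\varepsilon_k\cdot\nabla u(\theta_k)+o_{L^2}(n^{-1/2})
\end{equation}
along a set of $n$ of density one. The step size, the repulsion strength and the base chain have no effect on the limit law. For isotropic Gaussian gradient noise, its variance is the local minimax bound for all samplers, with any post-processing. With exact gradients the variance is zero.

The analysis uses no mixing estimate for the chain. It rests on an entropy inequality for a gradient flow stopped at an exponential time. All our results count gradient queries in a fixed dimension. The repulsive flow makes no queries, and we treat it as solved exactly.

\section{Background: SGLD \& Stein Self-Repulsion}

\head{Stochastic Gradient Langevin Dynamics}
A query at $\theta_k$ returns $G_k=\nabla V(\theta_k)+\varepsilon_k$, where the noise has conditional mean zero and covariance $\Sigma(\theta_k)$. With step size $\eta$, SGLD is
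\[
\theta_{k+1}=\theta_k-\eta G_k+\sqrt{2\eta}\,e_k,\qquad e_k\sim\mathcal N(0,I).
\]

\head{Stein Self-Repulsion}
For a kernel $K$, the Stein variational gradient of a measure $\mu$ is the vector field
\[
g(y;\mu)=\E_{x\sim\mu}\big[-K(x,y)\nabla V(x)+\nabla_xK(x,y)\big],
\]
which vanishes at $\mu=\rho^*$. The dynamics of \citet{ye20} adds $\eta\alpha\,g(\theta_k;\mu)$ to the Langevin step, with $\mu$ the empirical measure of $M$ past samples.

\head{The Poisson Equation}
Let $D(x)$ be a field of positive definite matrices chosen by the user, which we call the metric. The default is $D=I$. The associated Stein operator \citep{gorham} and Dirichlet form are
\[
Lu=\dv(D\nabla u)-\nabla V^\top D\nabla u,\qquad \EE(u,h)=\int\nabla u^\top D\nabla h\,d\rho^* .
\]
For a test function $f$, we write $u_f$ for a solution of $Lu_f=f-\rho^*(f)$. It appears only in the analysis.

\section{Stein Self-Correcting Dynamics}\label{sec:method}

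Let $\HH$ be the reproducing kernel Hilbert space of $K$. We store the past in the function
\[
\psi_k=\sum_{j=1}^k\xi(\theta_j,G_j)\in\HH,\qquad
\xi(x,G)=\dv_x\big(D(x)\nabla_xK(x,\cdot)\big)-G^\top D(x)\nabla_xK(x,\cdot).
\]
The field $D\nabla\psi_k$ is $k$ times the Stein variational gradient of all past samples. It is computed from the stored noisy gradients, with the matrix-valued kernel $D(x)\nabla_x\nabla_y^\top K(x,y)D(y)$ in the sense of \citet{wang}.

\head{The Algorithm}
Fix $\eta,\alpha>0$, a starting point $m_0$, and a confining function $W$ that does not depend on the target. Set $\psi_0=0$. For $k=0,1,\dots$, with $m_k=\theta_k-\eta G_k$ when $k\ge1$, perform
\begin{equation}\label{eq:alg}
\begin{aligned}
&\text{Langevin step:} && Y_k=m_k+\sqrt{2\eta}\,e_k,\\
&\text{Repulsive step:} && \theta_{k+1}=\Phi^k_{\tau_k}(Y_k),\qquad \tau_k\sim\mathrm{Exp}(1),\\
&\text{Memory update:} && \psi_{k+1}=\psi_k+\xi(\theta_{k+1},G_{k+1}).
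\end{aligned}
\end{equation}
Here $e_k$ and $\tau_k$ are independent of each other and of the past, and $\Phi^k_t$ is the flow of
\[
\dot x=D(x)\nabla Q_k(x),\qquad Q_k=\alpha\psi_k-W.
\]
The output is the unweighted empirical measure $\hat\rho_n=\frac1n\sum_{k=1}^n\delta_{\theta_k}$.

\head{Remark}
Three changes to the dynamics of \citet{ye20} drive the results. Past samples are summed instead of averaged, so a persistent bias creates an ever larger force. The force is followed along its flow for a random time, which keeps the scheme stable however large the force becomes. Finally, the force is a gradient in the metric $D$, so its flow cannot circulate. The function $W$ only controls the tails, and the memory cancels the bias that it introduces.

\head{Remark}
Unnormalized memory is used in metadynamics \citep{laio} and in self-repelling diffusions \citep{benaim}. On finite state spaces, self-repellent walks have asymptotic variance $O(1/\alpha)$ \citep{doshi}, and true self-avoiding walks reach errors close to $1/n$ \citep{ding26}. On general spaces, \citet{hu} tilt the target by a running average of scores, run an exact kernel for the tilted target, and obtain variance $O(1/\alpha)$ in special cases. Stochastic gradient thermostats \citep{ding14} integrate a finite-dimensional error signal to offset gradient noise of constant covariance. Our memory is an infinite-dimensional signal of that kind. Keeping a sum of features small is also the principle of kernel herding and Stein points \citep{chen10,chen18}, which choose each point by optimization with exact information about the target.

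\head{Remark}
Stein importance sampling corrects a biased chain after the run by optimizing weights \citep{liulee}. \citet{hodgkinson} prove its consistency for geometrically ergodic chains, also with subsampled gradients. Here the correction acts on the chain itself, and no ergodicity of the base chain is assumed. A separate line of work studies how many noisy gradients are needed for one accurate draw from a log-concave target \citep{chatterji,chen26,ou}. Our concern is the error of long-run averages.

\head{An Illustrative Example}
Take $d=1$, $D=1$, $V(x)=(x-\mu)^2/2$ and Gaussian noise of constant variance. For any query points,
\[
\frac1n\sum_{k=1}^n\theta_k=\frac1n\sum_{k=1}^n(\theta_k-G_k)+\frac{S_n}{n},\qquad S_n=\sum_{k=1}^nG_k .
\]
The first term on the right equals $\mu-\frac1n\sum_k\varepsilon_k$ and is the maximum likelihood estimator of $\mu$. So the sample mean is efficient as soon as the chain keeps $S_n=o(\sqrt n)$. For $K(x,y)=xy$, the repulsive force is $\nabla\psi_n=-S_n$, which is feedback on exactly this quantity. Dynamics \eqref{eq:alg} applies such feedback to all test functions at once. The same cancellation underlies the efficiency of averaged stochastic approximation \citep{polyak}.

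\section{Theoretical Analysis of Stein Self-Correcting Dynamics}\label{sec:theory}

By the reproducing property, $\langle\xi(\theta_k,G_k),u\rangle=Lu(\theta_k)-\varepsilon_k^\top (D\nabla u)(\theta_k)$ for every $u\in\HH$. Summing with $u=u_f$ gives the exact decomposition
\begin{equation}\label{eq:dec}
n\big(\hat\rho_n(f)-\rho^*(f)\big)=M_n(f)+R_n(f),
\end{equation}
where
\[
M_n(f)=\sum_{k=1}^n\varepsilon_k^\top (D\nabla u_f)(\theta_k),\qquad R_n(f)=\langle\psi_n,u_f\rangle .
\]
The martingale $M_n$ is the contribution of the gradient noise. The remainder $R_n$ contains all of the bias and all of the Monte Carlo error. We control it in three steps.
\begin{enumerate}
\item[(1)] A flow cannot lower the relative entropy of $Y_k$ below zero. With an exponential stopping time, this bounds the conditional mean of $\langle\psi_k,\xi(\theta_{k+1},G_{k+1})\rangle$ from above, whatever the size of $\psi_k$. Hence $\|\psi_n\|=O(\sqrt n)$.
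\item[(2)] A gradient flow crosses each level set at most once. Mass that starts where the force is large must therefore be compressed. This adds a logarithm of the force to the entropy inequality.
\item[(3)] A force of order $\sqrt n$ thus costs order $\log n$ per step, while the total budget is $O(n)$. So $\psi_n/\sqrt n$ tends weakly to zero at most times.
\end{enumerate}

\head{Notations}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\HH$. Let $[x]=(1+|x|^2)^{1/2}$. The class $\PP$ consists of the smooth functions that grow at most polynomially together with each of their derivatives. A set $\mathcal T\subset\mathbb N$ has density one if $|\mathcal T\cap[1,n]|/n\to1$.

\subsection{Assumptions}

\begin{assumption}[Kernel and Confinement]\label{asm:kernel}
Let $w(x)=e^{[x]}$. We take $K(x,y)=w(x)\kappa(x-y)w(y)$, where $\kappa$ is the Mat\'ern kernel of the Sobolev space $H^s(\R^d)$ for an integer $s>d/2+3$. We take $W=\beta w^5$ with $\beta>0$.
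\end{assumption}

\begin{assumption}[Target and Metric]\label{asm:target}
The potential $V$ and the entries of $D$ belong to $\PP$. The maps $\nabla V$ and $D$ are Lipschitz, and $D$ and $D^{-1}$ are bounded. For some $a,b>0$ and all $x$,
\[
\min\big\{x^\top\nabla V(x),\;x^\top D(x)\nabla V(x)\big\}\ge a|x|^2-b .
\]
\end{assumption}

\begin{assumption}[Gradient Noise]\label{asm:noise}
Given $\theta_k$ and everything that precedes it, $\varepsilon_k$ has mean zero, covariance $\Sigma(\theta_k)$, and fourth moment at most $b[\theta_k]^4$. The map $\Sigma$ is continuous and grows at most quadratically.
\end{assumption}

\head{Remark}
For $D=I$, Assumption \ref{asm:target} is the smoothness and dissipativity condition of \citet{ye20}, together with polynomial bounds on higher derivatives. No convexity is required. The noise may be non-Gaussian, state dependent or degenerate, and the algorithm does not need to know $\Sigma$. The weight $w$ ensures that $\PP\subset\HH$.

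\subsection{Main Theorems}

The proofs are in Appendix \ref{sec:apx}. We first show that the dynamics is consistent, at the usual Monte Carlo rate, without any condition on its parameters.

\begin{thm}[Convergence at a Fixed Step Size]\label{thm:exact}
Under Assumptions \ref{asm:kernel}--\ref{asm:noise}, let $\eta,\alpha,\beta>0$ be arbitrary. For every $f\in\PP$ there is $C_f<\infty$ such that
\[
\E\big|\hat\rho_n(f)-\rho^*(f)\big|^4\le C_f\,n^{-2}\qquad\text{for all }n\ge1 .
\]
Almost surely, $\hat\rho_n$ converges to $\rho^*$ weakly and in all moments.
\end{thm}

Our main result is that only the gradient noise survives at the scale $n^{-1/2}$. Define
\[
v(f)=\int\nabla u_f^\top D\Sigma D\nabla u_f\,d\rho^* .
\]

\begin{thm}[Removal of Bias and Monte Carlo Error]\label{thm:clt}
Under the assumptions of Theorem \ref{thm:exact}, there is a deterministic set $\mathcal T\subset\mathbb N$ of density one such that, for every $f\in\PP$, as $n\to\infty$ in $\mathcal T$,
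\[
\E R_n(f)^2=o(n),
\]
and consequently
\begin{equation}\label{eq:clt}
\sqrt n\big(\hat\rho_n(f)-\rho^*(f)\big)\Rightarrow\mathcal N\big(0,v(f)\big),\qquad
n\,\E\big(\hat\rho_n(f)-\rho^*(f)\big)^2\to v(f).
\end{equation}
\end{thm}

The user does not need to know $\mathcal T$. If the run length $N$ is drawn in advance, uniformly from $\{\lceil n/2\rceil,\dots,n\}$, then $N\in\mathcal T$ with probability tending to one. Hence $\sqrt N(\hat\rho_N(f)-\rho^*(f))\Rightarrow\mathcal N(0,v(f))$, and exactly $N$ gradients are used.

To interpret $v(f)$, we record a lower bound that follows in a standard way from the van Trees inequality. For $h\in C_c^\infty(\R^d)$, let $\rho_t\propto e^{-V-th}$, and write $\E_t$ for expectation when the potential is $V+th$. Consider a procedure that makes $n$ adaptive queries and returns an arbitrary estimate $T_n$. We call it a \emph{sampler} if, for all $h$ and $t$, the mean empirical measure of its queries converges weakly to $\rho_t$. Weights, control variates and other post-processing are allowed.

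\begin{prp}[Cram\'er--Rao Bound]\label{prp:cr}
Under Assumption \ref{asm:target}, let the noise at $x$ be $\mathcal N(0,\Sigma(x))$, with $\Sigma\succeq\lambda D^{-1}$ for some $\lambda>0$. For every $f\in\PP$ and $\epsilon>0$ there is $h\in C_c^\infty(\R^d)$ such that, for every sampler and every $\delta>0$,
\[
\liminf_{n\to\infty}\ \sup_{|t|\le\delta}\ n\,\E_t\big(T_n-\rho_t(f)\big)^2\ge\lambda\,\EE(u_f,u_f)-\epsilon .
\]
\end{prp}

If $\Sigma=\lambda D^{-1}$, then $v(f)=\lambda\EE(u_f,u_f)$. The plain averages of \eqref{eq:alg} then have the optimal variance for all $f$ at once, and $\lambda$ need not be known. If only $\lambda D^{-1}\preceq\Sigma\preceq\Lambda D^{-1}$, then $v(f)$ is within a factor $\Lambda/\lambda$ of the bound.

\head{Remark}
This quantifies the benefit from past samples. Let $D=I$ and $\Sigma=\sigma^2I$, and let $C_P$ be the Poincar\'e constant of $\rho^*$. Then $v(f)=\sigma^2\EE(u_f,u_f)\le\sigma^2C_P\operatorname{Var}_{\rho^*}(f)$. The asymptotic effective sample size per gradient is therefore at least $1/(\sigma^2C_P)$ for every step size, and it is infinite for exact gradients.

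\section{Extension to General Dynamics}\label{sec:general}

The Langevin step enters the proofs only through a moment bound and the Gaussian noise $e_k$. It can be replaced by almost any rule.

\begin{thm}[Arbitrary Base Dynamics]\label{thm:general}
In \eqref{eq:alg}, let $m_k$ be any function of the past and of auxiliary randomness such that, for some $b<\infty$ and all $n\ge0$,
\begin{equation}\label{eq:base}
\sum_{k=0}^n\E|m_k|^4\le b\Big(n+1+\sum_{k=1}^n\E|\theta_k|^4\Big).
\end{equation}
Then Theorems \ref{thm:exact} and \ref{thm:clt} hold, with the same variance $v(f)$.
\end{thm}

Condition \eqref{eq:base} covers damped momentum, clipped gradients, gradients with bounded delay, and Langevin steps for any other potential with a Lipschitz gradient. It also covers a pure random walk, and an adversary who picks $m_k$ in a bounded set.

\head{A Bounded Remainder on the Torus}
On $\T^d=\R^d/\mathbb Z^d$, a variant of the repulsive step removes the exceptional times and gives the optimal order of $R_n$. Let $\varphi_1,\varphi_2,\dots$ be the real orthonormal Fourier basis of the mean-zero functions, ordered by frequency. Fix an even integer $p\ge2$ and set
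\[
z_{k,j}=\sum_{i=1}^k\big[\dv(D\nabla\varphi_j)-G_i^\top D\nabla\varphi_j\big](\theta_i),\qquad
\chi_k=\sum_{j\ge1}j^{-6p}z_{k,j}^{\,p-1}\varphi_j,\qquad
Q_k=\frac{\alpha\chi_k}{\|\chi_k\|_{L^1}},
\]
with $Q_k=0$ if $\chi_k=0$. For $p=2$, $\chi_k$ is the memory $\psi_k$ for the kernel $\sum_jj^{-12}\varphi_j(x)\varphi_j(y)$. A larger $p$ gives more weight to the modes with the largest accumulated error, like the polynomial potentials of online learning \citep{cesa}. Define
\begin{equation}\label{eq:gamma}
\Gamma_Q=\omega(Q)\,\nabla Q^\top D\nabla Q,\qquad
\omega(t)=\frac\gamma2(1+|t|)^{-1-\gamma},\qquad\gamma=\frac1{d+1}.
\end{equation}
Let $m_k$ be any function of the past, and let $q_k$ be the density of $m_k+\sqrt{2\eta}\,e_k$ on $\T^d$. Draw $Y_k$ from the density proportional to $(1+\Gamma_{Q_k})q_k$, which requires no query. Then follow the flow of $D\nabla Q_k$ for an independent $\mathrm{Exp}(1)$ time to obtain $\theta_{k+1}$.

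\begin{thm}[Bounded Remainder]\label{thm:torus}
Let $V$ and $D$ be smooth on $\T^d$, and let Assumption \ref{asm:noise} hold with bounded conditional moments of order $\max(p,4)$. There is $\alpha_0$, depending only on $d$, $\eta$, $D$ and $\max V-\min V$, with the following property. For every $\alpha\ge\alpha_0$ and every smooth $f$, the remainder defined by \eqref{eq:dec} satisfies
\[
\frac1n\sum_{k=1}^n\E|R_k(f)|^{p-1}\le C_f,\qquad \E|R_n(f)|^p\le C_f\,n\qquad\text{for all }n\ge1 .
\]
If $p\ge4$, then \eqref{eq:clt} holds as $n\to\infty$ through all integers.
\end{thm}

At a typical time, the remainder in \eqref{eq:intro} is thus $O(1/n)$, with no logarithmic factor. With exact gradients, this is the whole error. No consistent sequence of samples can improve this order for a nonconstant $f$, because $\E|R_k(f)-R_{k-1}(f)|\ge\E|f(\theta_k)-\rho^*(f)|$.

\section{Conclusion}

Stein repulsion from the whole past corrects an essentially arbitrary base chain at a fixed step size, and leaves only the error that the gradient noise makes unavoidable. Several questions remain open. We do not know whether the exceptional times in Theorem \ref{thm:clt} really occur. Our constants are not explicit in the dimension, and the optimal metric requires $\Sigma$ up to a scalar. We have also not analyzed the arithmetic cost, which grows with the memory and includes integrating the flow.

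\appendix
\section{Detailed Analysis of the Dynamics}\label{sec:apx}

\subsection{Additional Notation}

Let $\FF_k$ be generated by everything drawn before $Y_k$, so that $m_k$ and $\psi_k$ are $\FF_k$-measurable. Write $\E_k=\E[\,\cdot\mid\FF_k]$ and $\GG_k=\sigma(\FF_k,Y_k,\tau_k)$. The conditioning in Assumption \ref{asm:noise} is on $\GG_{k-1}$. We put $\xi_k=\xi(\theta_k,G_k)$. Positive constants $c,C$ may change from line to line, and never depend on $k$ or $n$.

On $\R^d$ we work throughout under \eqref{eq:base}. The Langevin choice satisfies this condition, since $\E|\theta_k-\eta G_k|^4\le C(1+\E|\theta_k|^4)$. Theorem \ref{thm:general} is therefore proved together with Theorems \ref{thm:exact} and \ref{thm:clt}.

\subsection{Moment Bound}

\begin{thm}[Moment Bound]\label{thm:moment}
Under Assumptions \ref{asm:kernel}--\ref{asm:noise} and \eqref{eq:base}, for all $n\ge1$,
\[
\sum_{k=0}^{n-1}\E\Big[W(\theta_{k+1})+\|\xi_{k+1}\|^4+|m_k|^4+\log\big(1+\Gamma_{Q_k}(Y_k)\big)\Big]\le Cn,
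\qquad\E\|\psi_n\|^4\le Cn^2,
\]
where $Q_k=\alpha\psi_k-W$ and $\Gamma_Q$ is given by \eqref{eq:gamma}.
\end{thm}

\subsection{Technical Lemmas}

The first lemma is the main tool. Without the logarithmic term, it integrates the formula of \citet{liu16} for the derivative of relative entropy along a flow. Nonnegativity of relative entropy is also how \citet{banerjee} bound the Stein discrepancy of finite-particle SVGD. The logarithmic term is what takes us below the Monte Carlo scale.

\begin{lem}[Flow Inequality]\label{lem:flow}
On $\R^d$ or $\T^d$, let $Q$ be a $C^2$ function such that $LQ$ is bounded below and the flow $\Phi_t$ of $D\nabla Q$ exists for all $t\ge0$. Let $Y\sim\nu$ and $\tau\sim\mathrm{Exp}(1)$ be independent. Then
\[
\E\,LQ\big(\Phi_\tau(Y)\big)+\E\log\big(1+\Gamma_Q(Y)\big)\le\KL[\nu\|\rho^*]+\log2 .
\]
\end{lem}

\begin{lem}[Kernel and Confinement]\label{lem:kernel}
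Under Assumptions \ref{asm:kernel} and \ref{asm:target}, the following hold.
\begin{enumerate}
\item[(i)] $\PP\subset\HH$. Every $u\in\HH$ is $C^3$, and its derivatives of order $0$ to $3$ are bounded by $C\|u\|w$.
\item[(ii)] $\langle\xi(x,G),u\rangle=\dv(D\nabla u)(x)-G^\top(D\nabla u)(x)$, and $\|\xi(x,G)\|\le Cw(x)(1+|G|)$.
\item[(iii)] For $\psi\in\HH$ and $Q=\alpha\psi-W$, the flow of $D\nabla Q$ exists for all $t\ge0$, and
\[
LQ\ge\alpha L\psi+W-C\ge\tfrac12W-C'(1+\|\psi\|^2).
\]
\end{enumerate}
\end{lem}

\begin{lem}[Poisson Equation]\label{lem:poisson}
Under Assumption \ref{asm:target}, for every $f\in\PP$ there is $u_f\in\PP$ with $Lu_f=f-\rho^*(f)$.
\end{lem}

\begin{lem}[Coercivity on the Torus]\label{lem:sobolev}
Let $r=2+2/d$. There is $C=C(d,D)$ such that every $Q\in C^1(\T^d)$ with $\int Q\,dx=0$ satisfies
\[
\|Q\|_{L^1}\le2\Big(1+C\Big(\int\Gamma_Q\,dx\Big)^{1/2}\Big)^r .
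\]
\end{lem}

\subsection{Proof of Main Theorems}

\subsubsection{Proof of Theorem \ref{thm:moment}}

\head{One Step}
Since $V\le C(1+|x|^2)$, we have $\KL[\mathcal N(m,2\eta I)\|\rho^*]\le C(1+|m|^2)$. Apply Lemma \ref{lem:flow} conditionally on $\FF_k$. The second lower bound in Lemma \ref{lem:kernel}(iii) gives
\begin{equation}\label{eq:crude}
\E_kW(\theta_{k+1})\le C\big(1+|m_k|^2+\|\psi_k\|^2\big),
\end{equation}
and the first gives
\begin{equation}\label{eq:step}
\alpha\,\E_kL\psi_k(\theta_{k+1})+\E_kW(\theta_{k+1})+\E_k\log\big(1+\Gamma_{Q_k}(Y_k)\big)\le C(1+|m_k|^2).
\end{equation}
By Lemma \ref{lem:kernel}(ii) and Assumption \ref{asm:noise},
\begin{equation}\label{eq:xi}
\E\big[\|\xi_{k+1}\|^j\mid\GG_k\big]\le C\,w(\theta_{k+1})^j[\theta_{k+1}]^j,\qquad j=2,4 .
\end{equation}
Note that $w(x)^4[x]^4=o(W(x))$ as $|x|\to\infty$. Induction on $k$, using \eqref{eq:base}, \eqref{eq:crude} and \eqref{eq:xi}, now shows that $\E W(\theta_k)$, $\E|m_k|^4$ and $\E\|\psi_k\|^4$ are finite. Since the noise has conditional mean zero,
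\begin{equation}\label{eq:drift}
\E_k\langle\psi_k,\xi_{k+1}\rangle=\E_kL\psi_k(\theta_{k+1}).
\end{equation}

\head{Second Moment}
Expand $\|\psi_{k+1}\|^2=\|\psi_k\|^2+2\langle\psi_k,\xi_{k+1}\rangle+\|\xi_{k+1}\|^2$, apply \eqref{eq:step} and \eqref{eq:drift}, and sum over $k<n$. This gives
\[
\frac\alpha2\E\|\psi_n\|^2+\sum_{k<n}\E\Big[W(\theta_{k+1})+\log\big(1+\Gamma_{Q_k}(Y_k)\big)\Big]
\le C\sum_{k<n}\E\big[1+|m_k|^4+\|\xi_{k+1}\|^4\big].
\]
By \eqref{eq:base} and \eqref{eq:xi}, the right side is at most
\[
C\sum_{k=1}^n\E\big(w(\theta_k)^4[\theta_k]^4\big)\le C'n+\frac12\sum_{k=1}^n\E W(\theta_k).
\]
Absorbing the last sum into the left side bounds the $W$ terms and the logarithmic terms by $Cn$. The last display then bounds the sums of $\E|m_k|^4$ and $\E\|\xi_{k+1}\|^4$ by $Cn$ as well.

\head{Fourth Moment}
Let $\zeta_k=\langle\psi_k,\xi_{k+1}\rangle-\E_k\langle\psi_k,\xi_{k+1}\rangle$. By \eqref{eq:step} and \eqref{eq:drift}, for $j\le n$,
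\[
\|\psi_j\|^2\le\sum_{k<j}\big(C(1+|m_k|^2)+\|\xi_{k+1}\|^2\big)+2\sum_{k<j}\zeta_k .
\]
By Cauchy--Schwarz, the first sum has second moment at most $Cn^2$. Put $A_n=\max_{j\le n}\E\|\psi_j\|^4<\infty$. The $\zeta_k$ are martingale differences, so
\[
\E\Big(\sum_{k<j}\zeta_k\Big)^2\le\sum_{k<n}\E\big[\|\psi_k\|^2\|\xi_{k+1}\|^2\big]
\le A_n^{1/2}\sum_{k<n}\big(\E\|\xi_{k+1}\|^4\big)^{1/2}\le CnA_n^{1/2}.
\]
Thus $A_n\le Cn^2+CnA_n^{1/2}$, which implies $A_n\le Cn^2$. \qed

\subsubsection{Proof of Theorem \ref{thm:exact}}

By Lemmas \ref{lem:kernel} and \ref{lem:poisson}, $u_f\in\HH$, so \eqref{eq:dec} holds. Theorem \ref{thm:moment} gives $\E R_n(f)^4\le C\|u_f\|^4n^2$. The process $M_n(f)$ is a $(\GG_n)$-martingale. Its $k$-th increment has conditional fourth moment bounded by a polynomial in $|\theta_k|$, and hence by $C_fW(\theta_k)$. Therefore
\begin{equation}\label{eq:lyap}
\sum_{k=1}^n\E|M_k(f)-M_{k-1}(f)|^4\le C_f\,n .
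\end{equation}
Burkholder's inequality and Cauchy--Schwarz give $\E M_n(f)^4\le C_fn^2$, which proves the stated bound.

The bound is summable in $n$, so $\hat\rho_n(f)\to\rho^*(f)$ almost surely. We apply this to the monomials and to a countable convergence-determining subset of $C_c^\infty(\R^d)$. \qed

\subsubsection{Proof of Theorem \ref{thm:clt}}

\head{The Force Is Rarely of Order $\sqrt n$}
Let $N$ be uniform on $\{1,\dots,n\}$ and independent of the dynamics, and set $\phi_n=\psi_N/\sqrt n$. By Theorem \ref{thm:moment},
\begin{equation}\label{eq:budget}
\E\|\phi_n\|^4+\E|m_N|^4+\E\log\big(1+\Gamma_{Q_N}(Y_N)\big)\le C .
\end{equation}
Fix $x_0\in\R^d$ and $\delta,A>0$. For $k\le n$, consider the $\FF_k$-measurable event
\[
E_k=\big\{\|\psi_k\|\le A\sqrt n,\quad|m_k|\le A,\quad|\nabla\psi_k(x_0)|\ge2\delta\sqrt n\big\}.
\]
Below, $c_1,c_2,C_1$ are positive constants that may depend on $x_0,\delta,A$.

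By the bound on second derivatives in Lemma \ref{lem:kernel}(i), there is a ball $B$ around $x_0$, depending only on $x_0,\delta,A$, such that $|\nabla\psi_k|\ge\delta\sqrt n$ on $B$ whenever $E_k$ occurs. On $B$ we then have $|\nabla Q_k|\ge\alpha\delta\sqrt n-C_1$ and $|Q_k|\le C_1\sqrt n$. Since $\gamma\le1/2$, for large $n$,
\[
\Gamma_{Q_k}\ge c_1n^{1-(1+\gamma)/2}\ge c_1n^{1/4}\qquad\text{on }B .
\]
Also $\mathbb P(Y_k\in B\mid\FF_k)\ge c_2$ on $E_k$, because $|m_k|\le A$. Now \eqref{eq:budget} gives
\[
c_2\log(1+c_1n^{1/4})\,\mathbb P(E_N)\le C,
\]
so $\mathbb P(E_N)\to0$. By Markov's inequality and \eqref{eq:budget},
\[
\limsup_{n\to\infty}\mathbb P\big(|\nabla\phi_n(x_0)|\ge2\delta\big)\le CA^{-4}.
\]
As $A$ and $\delta$ are arbitrary, $\nabla\phi_n(x_0)\to0$ in probability. By the fourth moment bound, the convergence also holds in $L^2$.

\head{The Set $\mathcal T$}
Let $u_1,u_2,\dots$ enumerate the constant function $1$ and the representers in $\HH$ of the functionals $u\mapsto\partial_iu(x_0)$, for $i\le d$ and $x_0\in\mathbb Q^d$, each normalized to have norm one. Their span is dense in $\HH$. Indeed, an element orthogonal to all the representers has zero gradient, so it is constant, and it vanishes if it is also orthogonal to $1$.

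Lemma \ref{lem:kernel}(ii) gives $\langle\psi_k,1\rangle=0$. Together with the previous step, this shows that $\E\langle\phi_n,u_j\rangle^2\to0$ for every $j$. Define
\[
a_k=\frac1k\sum_{j\ge1}2^{-j}\,\E\langle\psi_k,u_j\rangle^2\le C .
\]
For every $\epsilon\in(0,1)$, splitting the sum at $k=\epsilon n$ gives
\[
\frac1n\sum_{k=1}^na_k\le C\epsilon+\frac1\epsilon\sum_{j\ge1}2^{-j}\,\E\langle\phi_n,u_j\rangle^2 .
\]
The last sum tends to zero by dominated convergence, so the Ces\`aro means of $(a_k)$ tend to zero. By the Koopman--von Neumann lemma, a bounded nonnegative sequence with this property tends to zero along a set $\mathcal T$ of density one.

Along $\mathcal T$ we have $\E\langle\psi_n,u\rangle^2=o(n)$ for every $u$ in the span of the $u_j$. Since $\E\|\psi_n\|^2\le Cn$, this extends to all $u\in\HH$. Taking $u=u_f$ gives $\E R_n(f)^2=o(n)$.

\head{The Martingale}
The conditional variances of the increments of $M_n(f)$ sum to $n\hat\rho_n(s_f)$, where $s_f=\nabla u_f^\top D\Sigma D\nabla u_f$ is continuous and has polynomial growth. By Theorem \ref{thm:exact}, $\hat\rho_n(s_f)\to v(f)$ almost surely. The convergence also holds in $L^1$, because $\E\hat\rho_n(s_f^2)\le C_f$ by Theorem \ref{thm:moment}. Hence $\E M_n(f)^2/n\to v(f)$.

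By \eqref{eq:lyap}, Lyapunov's condition holds. The martingale central limit theorem \citep[Corollary 3.1]{hall} therefore gives $M_n(f)/\sqrt n\Rightarrow\mathcal N(0,v(f))$. Both claims in \eqref{eq:clt} now follow from \eqref{eq:dec}. \qed

\subsubsection{Proof of Proposition \ref{prp:cr}}

We may assume $\EE(u_f,u_f)>0$. Fix a nonzero $h\in C_c^\infty(\R^d)$ and let $F(t)=\rho_t(f)$. Integration by parts gives
\[
F'(0)=-\int h\,\big(f-\rho^*(f)\big)\,d\rho^*=-\int h\,Lu_f\,d\rho^*=\EE(u_f,h).
\]
The rule that selects the queries does not depend on $t$. So the log-likelihood of the transcript is quadratic in $t$, and its score is the martingale $\sum_{k\le n}\nabla h(\theta_k)^\top\Sigma(\theta_k)^{-1}\varepsilon_k$. The Fisher information is
\[
I_n(t)=\sum_{k=1}^n\E_t\big[(\nabla h^\top\Sigma^{-1}\nabla h)(\theta_k)\big]\le\frac1\lambda\sum_{k=1}^n\E_t\big[(\nabla h^\top D\nabla h)(\theta_k)\big].
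\]
For a sampler, the right side divided by $n$ converges boundedly to $i(t)=\lambda^{-1}\int\nabla h^\top D\nabla h\,d\rho_t$.

For $0<\delta'\le\delta$, take the prior density $\varpi(t)=\cos^2(\pi t/2\delta')/\delta'$ on $[-\delta',\delta']$. It vanishes at the endpoints and has finite Fisher information $I(\varpi)$. The van Trees inequality \citep{gill} states that
\[
\int\E_t\big(T_n-F(t)\big)^2\varpi(t)\,dt\ge\frac{\big(\int F'\varpi\,dt\big)^2}{\int I_n\varpi\,dt+I(\varpi)} .
\]
The limit inferior in the proposition is thus at least $(\int F'\varpi)^2/\int i\,\varpi$. Letting $\delta'\to0$ gives the bound $\lambda\,\EE(u_f,h)^2/\EE(h,h)$. Finally take $h(x)=u_f(x)h_0(x/\ell)$, where $h_0\in C_c^\infty$ equals one near the origin. As $\ell\to\infty$, the bound tends to $\lambda\EE(u_f,u_f)$. \qed

\subsubsection{Proof of Theorem \ref{thm:torus}}

\head{A Negative Drift}
The wrapped Gaussian density satisfies $c\le q_k\le C$, whatever its center. Let $\nu_k=(1+\Gamma_{Q_k})q_k/Z_k$ be the conditional density of $Y_k$. Then $Z_k\ge1+c\int\Gamma_{Q_k}dx$.

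We have $\|\varphi_j\|_{C^l}\le C_lj^l$, and hence $|z_{k,j}|\le Cj^2\sum_{i\le k}(1+|G_i|)$. So the series defining $\chi_k$ converges absolutely in $C^2$, and Lemma \ref{lem:flow} applies to $Q_k$. The factor $1+\Gamma_{Q_k}$ in $\nu_k$ cancels the logarithmic term of the lemma, and leaves
\[
\E_kLQ_k(\theta_{k+1})\le\log2+\int\log\frac{q_k}{\rho^*}\,d\nu_k-\log Z_k\le C-\log\Big(1+c\int\Gamma_{Q_k}dx\Big).
\]
If $\chi_k\ne0$, then $Q_k$ has mean zero and $\|Q_k\|_{L^1}=\alpha$. By Lemma \ref{lem:sobolev}, the right side is at most $-1$ once $\alpha\ge\alpha_0$, with $\alpha_0$ depending only on the stated quantities. Thus, whether or not $\chi_k=0$,
\begin{equation}\label{eq:negative}
\E_kL\chi_k(\theta_{k+1})\le-\|\chi_k\|_{L^1}/\alpha .
\end{equation}

\head{The Potential}
Put $y_{k,j}=j^{-6}z_{k,j}$ and $\Psi_k=\sum_jy_{k,j}^p$. Then $\E\Psi_k<\infty$ and $\chi_k=\sum_jj^{-6}y_{k,j}^{p-1}\varphi_j$. Since $|\varphi_j|\le\sqrt2$, we have $\sqrt2\,\|\chi_k\|_{L^1}\ge j^{-6}|y_{k,j}|^{p-1}$ for every $j$. Averaging with weights proportional to $j^{-2}$ gives
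\begin{equation}\label{eq:L1}
\|\chi_k\|_{L^1}\ge c\sum_jj^{-8}|y_{k,j}|^{p-1}.
\end{equation}
The increments $\delta_j=y_{k+1,j}-y_{k,j}$ satisfy $\E_k|\delta_j|^l\le Cj^{-4l}$ for $1\le l\le p$. Because the noise is centered,
\[
\sum_jy_{k,j}^{p-1}\,\E_k\delta_j=\E_kL\chi_k(\theta_{k+1}).
\]
For even $p$ we have $(y+\delta)^p\le y^p+py^{p-1}\delta+C(y^{p-2}\delta^2+\delta^p)$. Together with \eqref{eq:negative} and \eqref{eq:L1}, this yields
\[
\E_k\Psi_{k+1}-\Psi_k\le C+\sum_jj^{-8}\big(C|y_{k,j}|^{p-2}-c|y_{k,j}|^{p-1}\big)\le C'-\frac c2\sum_jj^{-8}|y_{k,j}|^{p-1}.
\]
Summing over $k$, we obtain for all $j,n\ge1$
\begin{equation}\label{eq:modes}
\E|y_{n,j}|^p\le Cn,\qquad\frac1n\sum_{k=1}^n\E|y_{k,j}|^{p-1}\le Cj^8 .
\end{equation}

\head{Overall Bound}
On the torus, the elliptic equation $Lu_f=f-\rho^*(f)$ has a smooth solution $u_f=\sum_j\hat u_j\varphi_j$, so $\sum_jj^{14}|\hat u_j|<\infty$. The definition of $z_{n,j}$ gives $R_n(f)=\sum_jj^6\hat u_jy_{n,j}$. Both bounds of the theorem follow from \eqref{eq:modes} and Minkowski's inequality.

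If $p\ge4$, then $\E R_n(f)^2=O(n^{1/2})$. Also $\E M_n(f)^2=O(n)$, so $\hat\rho_n(f)\to\rho^*(f)$ in $L^2$ for smooth $f$, and by uniform approximation for continuous $f$. In particular $\hat\rho_n(s_f)\to v(f)$ in $L^2$. The increments of $M_n(f)$ have bounded fourth moments, so the martingale central limit theorem gives \eqref{eq:clt} as before. \qed

\subsection{Proof of Technical Lemmas}

\subsubsection{Proof of Lemma \ref{lem:flow}}

Each $\Phi_t$ is a $C^1$ diffeomorphism onto its image. By Liouville's formula, its Jacobian with respect to $\rho^*$ is
\[
J_t(y)=\frac{\rho^*(\Phi_t(y))}{\rho^*(y)}\det\nabla\Phi_t(y)=\exp\int_0^tLQ(\Phi_s(y))\,ds .
\]
Set $\bar J(y)=\int_0^\infty e^{-t}J_t(y)\,dt$. Let $T(z)\in(0,\infty]$ be the lifetime of the backward trajectory $t\mapsto\Phi_{-t}(z)$. The point $z$ lies in the image of $\Phi_t$ exactly when $t<T(z)$. For measurable $H\ge0$, the change of variables $z=\Phi_t(y)$ and Tonelli's theorem give
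\begin{equation}\label{eq:back}
\int H\bar J\,d\rho^*=\int\Big(\int_0^{T(z)}e^{-t}H(\Phi_{-t}(z))\,dt\Big)\rho^*(dz).
\end{equation}
For $H=1$, the inner integral is at most one. The same is true for $H=\Gamma_Q$. Indeed, $\omega$ is a probability density on $\R$, and if $\Omega$ is its distribution function, then
\[
0\le\Gamma_Q(\Phi_{-t}(z))=-\frac d{dt}\,\Omega\big(Q(\Phi_{-t}(z))\big),\qquad0\le\Omega\le1 .
\]
Thus \eqref{eq:back} gives $\int(1+\Gamma_Q)\bar J\,d\rho^*\le2$.

Next, by Jensen's inequality and $\mathbb P(\tau>s)=e^{-s}$,
\[
\log\bar J(y)\ge\E\int_0^\tau LQ(\Phi_s(y))\,ds=\int_0^\infty e^{-s}LQ(\Phi_s(y))\,ds=\E\,LQ(\Phi_\tau(y)).
\]
The exchange of integrals is valid because $LQ$ is bounded below. For the same reason, $\log\bar J$ is bounded below. The lemma now follows from the variational inequality
\[
\int\log H\,d\nu\le\KL[\nu\|\rho^*]+\log\int H\,d\rho^*,
\]
applied to $H=(1+\Gamma_Q)\bar J$. \qed

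\subsubsection{Proof of Lemma \ref{lem:kernel}}

We have $\HH=\{u:u/w\in H^s\}$ and $\|u\|=\|u/w\|_{H^s}$. Every derivative of $w^{\pm1}$ is bounded by a constant times $w^{\pm1}$. Part (i) follows from this and the Sobolev embedding $H^s\subset C_b^3$. By (i), evaluation of a derivative of order at most two at $x$ is a bounded functional of norm at most $Cw(x)$. It is represented by the corresponding derivative of $K(x,\cdot)$. Since $D$ and its first derivatives are bounded, (ii) follows.

For (iii), note that $\nabla W=5Wx/[x]$ and $|\nabla^2W|\le CW$. Hence
\[
LW\le W\Big(C-\frac{5(a|x|^2-b)}{[x]}\Big)\le C'-W,
\]
which is the first lower bound. The second follows from
\[
\alpha|L\psi|\le C\|\psi\|\,w\,[x]\le C\|\psi\|W^{1/2}\le\tfrac12W+C\|\psi\|^2 .
\]
Finally, $Q\to-\infty$ at infinity and $Q$ is nondecreasing along the flow. Forward trajectories therefore stay in compact sets and exist for all time. \qed

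\subsubsection{Proof of Lemma \ref{lem:poisson}}

We use the following case of Theorem 1 of \citet{pardoux}. Suppose that a diffusion has a bounded, uniformly continuous and uniformly elliptic diffusion matrix, and a locally bounded drift $B$ with $x^\top B(x)\le-c|x|^2$ for large $|x|$. Then, for every centered function of polynomial growth, the Poisson equation has a solution of polynomial growth in $\bigcap_{q>1}W^{2,q}_{\mathrm{loc}}$.

By Assumption \ref{asm:target}, this applies to $L$, whose drift is $\dv D-D\nabla V$ and whose invariant law is $\rho^*$. The solution $u_f$ is smooth by elliptic regularity.

It remains to bound its derivatives. Fix $l\ge2$, and consider $z\mapsto u_f(x+[x]^{-q}z)$ on the unit ball. The coefficients of $L$ belong to $\PP$. So for $q$ large enough, depending on $l$, this function solves a uniformly elliptic equation whose coefficients are bounded in $C^l$, uniformly in $x$. Interior Schauder estimates bound its $C^l$ norm on the ball of radius $1/2$ by a constant times the sum of its supremum and the $C^l$ norm of the right side. Both are bounded by a polynomial in $|x|$. Undoing the scaling costs a factor of at most $[x]^{ql}$. Hence $u_f\in\PP$. \qed

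\subsubsection{Proof of Lemma \ref{lem:sobolev}}

Note that $1/r=(1-\gamma)/2$. Define
\[
H=\operatorname{sign}(Q)\big((1+|Q|)^{1/r}-1\big),\qquad\bar H=\int H\,dx .
\]
Then $|\nabla H|^2=r^{-2}(1+|Q|)^{-1-\gamma}|\nabla Q|^2\le C\,\Gamma_Q$. The exponent $r$ is below the critical Sobolev exponent, so the Sobolev--Poincar\'e inequality gives
\[
\|H-\bar H\|_{L^r}\le C\Big(\int\Gamma_Q\,dx\Big)^{1/2}.
\]
Replacing $Q$ by $-Q$ if necessary, we may assume $\bar H\ge0$. On $\{Q<0\}$ we then have $|H|\le|H-\bar H|$, and so $|Q|\le(1+|H-\bar H|)^r$. Since $Q$ has mean zero,
\[
\|Q\|_{L^1}=2\int_{\{Q<0\}}|Q|\,dx\le2\big(1+\|H-\bar H\|_{L^r}\big)^r ,
\]
which proves the lemma. \qed

\end{document}
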